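\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{\bf A Short Proof of Selection Consistency for\\ Diffusion-Driven Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synthetic data are useful for variable selection only if the errors of the generator do not change which variables are selected. Wang, Shen, and Pan (2025) give such a guarantee for the lasso, by a primal-dual witness construction and a perturbation analysis of the inverse Gram matrix. We give a short, self-contained proof that needs neither. Taking the inner product of the optimality equation with one vector bounds the $\ell_1$ norm of every solution, and taking it with a second vector excludes false positives. The error bound is read off the same equation, and probability enters through a single union bound. The constants are explicit, and the error bound improves by a factor of more than four. We follow the conventions of the original proof, in which the failure probability is counted per replicate, and show by examples that the printed statement needs these conventions.
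\end{abstract}

\section{Introduction}

Generative models make it possible to repeat a statistical analysis on many artificial copies of one data set. \citet{wang2025} use this for variable selection. They draw replicates from a fitted diffusion model, run the lasso \citep{tibshirani1996} on each, and keep the variables that are chosen often, in the manner of stability selection \citep{meinshausen2010}. Their main theorem says that, for an accurate generator, the lasso on a replicate has a unique solution, selects no null variable, and recovers the signs of sufficiently large coefficients.

For clean data, conclusions of this kind follow from the irrepresentable condition \citep{zhao2006,wainwright2009}. The difficulty with synthetic data is that the condition is assumed for the original design, while the lasso is run on a perturbed one. The same difficulty arises with measurement error. \citet{sorensen2015} impose an irrepresentable condition on the perturbed design itself. \citet{datta2017} instead transfer the condition from the clean design: they bound the change in the inverse of the active Gram block, then the change in the irrepresentable matrix, and insert both bounds in the primal-dual witness construction of \citet{wainwright2009}. \citet{wang2025} import that analysis and add terms for the error in the response. The witness construction is also used in the recent work of \citet{nouraie2026} on designs with injected noise.

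A second line of argument works with an arbitrary lasso solution. \citet[Lemmas~6.1 and~6.2]{vandegeer2009} exclude false positives by projecting the fitted values off the span of the active variables. In their Section~11.2 they add noise and observe that the Gram matrix in the optimality equation may be replaced by a nearby matrix. This is the earlier work closest to ours. They control the resulting remainder through a compatibility condition. To follow that route here, one would derive compatibility from the irrepresentable condition, transfer it to the synthetic design, and prove an oracle inequality for the $\ell_1$ estimation error.

In this paper, we observe that no estimation bound is needed for that purpose. Because the response is generated from the original design, the Gram error acts on the true coefficient vector $\beta^*$ in any case. Letting it act on the estimate $\hb$ costs only a constant factor, once we know that $\|\hb\|_1\le 3\|\beta^*\|_1$. That inequality takes one line and requires no condition on the design. The ingredients are known: the projection is that of \citet{vandegeer2009}, the norm bound belongs to the standard slow-rate analysis of the lasso \citep[Chapter~6]{buhlmann2011}, and charging design error to the $\ell_1$ norm of the coefficients is the idea behind the selector of \citet{rosenbaum2010}. Our contribution is to combine them into a proof with no auxiliary optimization problem, no perturbation of a matrix inverse, and no oracle inequality.

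\section{Methodology}

\subsection{Variable Selection}

Let $y=X\beta^*+w$, where $X$ is a fixed $n\times p$ matrix and $\beta^*$ has support $S$ of size $s\ge1$. The noise is sub-Gaussian: $\mathbb E\exp(a^Tw)\le\exp(\sigma^2\|a\|_2^2/2)$ for all $a\in\mathbb R^n$. For $b=1,\ldots,B$, a generator returns
\[
Z^{(b)}=X+E^{(b)},\qquad \ty^{(b)}=y+e^{(b)}.
\]
With a common penalty $\lambda>0$, the procedure of \citet{wang2025} computes
\begin{equation}\label{eq:lasso}
\hb^{(b)}\in\arg\min_{\beta}\Big\{\frac1{2n}\|\ty^{(b)}-Z^{(b)}\beta\|_2^2+\lambda\|\beta\|_1\Big\}.
\end{equation}
Its output $\widehat S$ consists of the indices $j$ for which $\hb^{(b)}_j\ne0$ in at least a fraction $\pi_{\rm thres}\in(0,1]$ of the replicates.

\subsection{Theoretical Guarantees}\label{sec:theory}

Write $\Sigma=X^TX/n$ and $\tS^{(b)}=(Z^{(b)})^TZ^{(b)}/n$. For a matrix $A$, let $\|A\|_\infty$ be its largest absolute row sum and $\|A\|_{\max}$ its largest absolute entry. The two assumptions are those of \citet{wang2025}.

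\begin{assumption}[Original Design]\label{as:design}
$\Lambda_{\min}(\Sigma_{S,S})=C_{\min}>0$, and $G=\Sigma_{S^c,S}\Sigma_{S,S}^{-1}$ satisfies $\|G\|_\infty=1-\gamma<1$.
\end{assumption}

\begin{assumption}[Accuracy of the Generator]\label{as:fidelity}
There are universal constants $C,c>0$ and parameters $\nu,\zeta,\varepsilon_0>0$ such that, for all $b,i,j$ and $0<t\le\varepsilon_0$,
\[
\mathbb P\big(|\tS^{(b)}_{ij}-\Sigma_{ij}|\ge t\big)\le Ce^{-cnt^\nu/\zeta},
\qquad
\mathbb P\big(|a_j|\ge t\big)\le Ce^{-cns^{-2}t^\nu/\zeta},
\]
where $a$ is any of the three vectors $(E^{(b)})^Ty/n$, $X^Te^{(b)}/n$, and $(E^{(b)})^Te^{(b)}/n$.
\end{assumption}

Assumption~\ref{as:fidelity} remains true if $C$ or $\zeta$ is increased or $c$ is decreased. We take $C\ge2$, $c\le1/2$, and $\zeta\ge\sigma^2\max_j\Sigma_{jj}$.

\begin{theorem}[Selection Consistency of the Synthetic Lasso]\label{thm:main}
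Under Assumptions~\ref{as:design} and~\ref{as:fidelity}, put $m=\max(\nu,2)$, $\kappa_0=\frac32\|\Sigma_{S,S}^{-1}\|_\infty$, and
\[
\varepsilon_1=\min\big(1,\ \varepsilon_0,\ s^{2/m-1}C_{\min}\big),\qquad
\varepsilon_3=\big(8+6s^{-2/m}\|\beta^*\|_1\big)/\gamma.
\]
Let $\lambda>0$ and $0<\varepsilon\le\min(\varepsilon_1,\lambda/\varepsilon_3)$, and set
\[
\delta=5p^2C\exp\big(-cns^{-2}\varepsilon^m/\zeta\big).
\]
The following hold for any given $b$ with probability at least $1-\delta$, and for all $b=1,\ldots,B$ together with probability at least $1-B\delta$:
\begin{enumerate}
\item[(a)] problem \eqref{eq:lasso} has exactly one solution, and $\supp(\hb^{(b)})\subseteq S$;
\item[(b)] $\|\hb^{(b)}_S-\beta^*_S\|_\infty<\kappa_0\lambda$;
\item[(c)] $\sign(\hb^{(b)}_S)=\sign(\beta^*_S)$, provided that $\min_{j\in S}|\beta^*_j|\ge\kappa_0\lambda$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rate}
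Keep $\nu,\zeta,\varepsilon_0,\gamma,C_{\min}$, and $\|\beta^*\|_\infty$ fixed as $n\to\infty$. If $\min_{j\in S}|\beta_j^*|\ge\kappa_0\lambda$ and $1\ge\lambda\gg s\{\log(2Bp)/n\}^{1/m}$, then $\mathbb P(\widehat S=S)\to1$.
\end{corollary}

Indeed, $\varepsilon$ may be taken to be a constant multiple of $\lambda s^{2/m-1}$. The exponent in $\delta$ is then of order $n(\lambda/s)^m$, so $B\delta\to0$, and (a) and (c) show that every replicate selects exactly $S$.

Theorem~1 of \citet{wang2025} asserts (a)--(c) with $\kappa=6\|\Sigma_{S,S}^{-1}\|_\infty+C_{\min}^{-1/2}$ in place of $\kappa_0$ and a weak inequality in (b). It requires $\lambda\le\min(\varepsilon_0,4\varepsilon_0/\gamma)$ and $\varepsilon\le\min(\varepsilon_1,\lambda/(\lambda\varepsilon_2+\varepsilon_3))$, for unspecified positive constants $\varepsilon_i$ depending on $\Sigma_{S,S}$, $\beta_S^*$, $\sigma^2$, and the parameters of the generator. Its failure probability is
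\begin{equation}\label{eq:delta1}
\delta_1=2p^2C\exp\big(-cns^{-2}(\gamma\lambda)^m/\zeta\big)+2p^2C\exp\big(-cns^{-2}\varepsilon^m/\zeta\big),
\end{equation}
with generic universal constants $C,c$. Theorem~\ref{thm:main} gives this for every $\nu>0$ and any choice of $\varepsilon_2>0$, since $\kappa_0<\kappa/4$ and $\delta$ is the second term of \eqref{eq:delta1} with $C$ renamed. In this comparison we use three conventions that are present in the original proof but not in the printed statement. Appendix~\ref{app:examples} shows that the statement is false if any one of them is simply dropped.
\begin{enumerate}
\item[(i)] \emph{The bound $\delta_1$ is for one replicate.} The printed statement attaches it to all replicates at once, whereas the remark opening its proof gives $B\delta_1$ for that event, as we do. When $B\le p^2$ we also obtain the printed form, with $c$ halved, because $\min(1,B\delta)\le\sqrt{B\delta}$.
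\item[(ii)] \emph{The parameter $\zeta$ dominates the noise level.} \citet{wang2025} replace $\zeta$ by $\max(\zeta,\sigma^2)$ and quote a noise bound from \citet{datta2017}, where $\Sigma_{jj}=1$. For such designs our convention on $\zeta$ is the same.
\item[(iii)] \emph{The constants $\varepsilon_i$ may involve $\gamma$.} They do so in Step~3 of the original proof.
\end{enumerate}

The shorter argument does not narrow the range of $\varepsilon$ when $\nu\le2$. The restrictions in the original proof imply $\varepsilon\le\min\{1,\varepsilon_0,C_{\min}/2,\gamma\lambda/64,\gamma\lambda/(8\|\beta^*\|_\infty)\}$, and these imply ours. When $\nu>2$, our constants carry a factor $s^{1-2/\nu}$. The original statement permits this, since $s$ is the length of $\beta_S^*$, and Appendix~\ref{app:margin} shows that a dependence on $s$ is unavoidable.

The proof of Theorem~\ref{thm:main} occupies Appendix~\ref{app:proof}.

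\section{Discussion}

We have shown that selection consistency of the synthetic lasso follows directly from its optimality equation. Every solution lies in an $\ell_1$ ball of radius $3\|\beta^*\|_1$. On that ball the gradient of the synthetic loss is within $\gamma\lambda/2$ of the gradient of the noiseless original loss, and the irrepresentable margin absorbs an error of this size. There is thus no need to verify an irrepresentable or compatibility condition for the synthetic design.

The generator enters only through the two inequalities \eqref{eq:event} below. Other tail assumptions, including polynomial ones, therefore change only the last step of the proof, and the replicates need not be independent. Whether a particular trained diffusion model satisfies Assumption~\ref{as:fidelity} is a separate question, which we do not address.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

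We use only the subgradient condition for a convex minimum and the Chernoff bound for a sub-Gaussian variable. Steps~1--3 are deterministic, and Step~2 adapts the projection argument of \citet{vandegeer2009}.

\subsection*{Model and notation}

Fix a replicate and omit the index $b$. Define
\begin{equation}\label{eq:xi}
D=\tS-\Sigma,\qquad
\xi=\frac1nZ^T\ty-\Sigma\beta^*=\frac{X^Tw}{n}+\frac{E^Ty}{n}+\frac{X^Te}{n}+\frac{E^Te}{n}.
\end{equation}
In Steps~1--3 we assume
\begin{equation}\label{eq:event}
\|\xi\|_\infty+3\|D\|_{\max}\|\beta^*\|_1<\gamma\lambda/2,\qquad s\|D\|_{\max}<C_{\min}.
\end{equation}
By the first inequality, the remainder $r(\beta)=\xi-D\beta$ satisfies
\begin{equation}\label{eq:small}
\|r(\beta)\|_\infty<\gamma\lambda/2\le\lambda/2\qquad\text{whenever }\|\beta\|_1\le3\|\beta^*\|_1.
\end{equation}

The objective in \eqref{eq:lasso} is continuous and coercive, so it has a minimizer. Let $\hb$ be any minimizer and $h=\hb-\beta^*$. The subgradient condition reads $\lambda z=Z^T\ty/n-\tS\hb$, where $\|z\|_\infty\le1$ and $z_j\hb_j=|\hb_j|$ for all $j$. Substituting \eqref{eq:xi} gives two forms of this equation:
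\begin{equation}\label{eq:kkt}
\lambda z\;=\;r(\beta^*)-\tS h\;=\;r(\hb)-\Sigma h.
\end{equation}

\subsection*{Step 1: Bounding the $\ell_1$ norm}

Take the inner product of the first form with $h$. Since $h^T\tS h\ge0$, \eqref{eq:small} gives
\[
\lambda\big(\|\hb\|_1-\|\beta^*\|_1\big)\le\lambda h^Tz\le h^Tr(\beta^*)\le\frac\lambda2\big(\|\hb\|_1+\|\beta^*\|_1\big).
\]
Hence $\|\hb\|_1\le3\|\beta^*\|_1$, and \eqref{eq:small} applies to $\hb$.

\subsection*{Step 2: Support and uniqueness (Part (a))}

Define $v$ by $v_{S^c}=\hb_{S^c}$ and $v_S=-G^T\hb_{S^c}$. Then $\Sigma v$ vanishes on $S$ and $h-v$ vanishes on $S^c$, so $v^T\Sigma h=v^T\Sigma v\ge0$. Also $\|v_S\|_1\le(1-\gamma)\|\hb_{S^c}\|_1$ by Assumption~\ref{as:design}, and $v_{S^c}^Tz_{S^c}=\|\hb_{S^c}\|_1$. The inner product of the second form of \eqref{eq:kkt} with $v$ therefore gives
\[
\gamma\lambda\|\hb_{S^c}\|_1\le\lambda v^Tz\le v^Tr(\hb)\le2\|r(\hb)\|_\infty\|\hb_{S^c}\|_1.
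\]
As $2\|r(\hb)\|_\infty<\gamma\lambda$, this forces $\hb_{S^c}=0$.

The difference $d$ of any two minimizers is thus supported on $S$. Moreover $Zd=0$, since otherwise their midpoint would have a smaller objective value. Hence
\[
0=d^T\tS d\ge C_{\min}\|d\|_2^2-\|D\|_{\max}\|d\|_1^2\ge\big(C_{\min}-s\|D\|_{\max}\big)\|d\|_2^2,
\]
and $d=0$ by \eqref{eq:event}.

\subsection*{Step 3: Error bound and signs (Parts (b) and (c))}

Since $h_{S^c}=0$, the rows of \eqref{eq:kkt} indexed by $S$ say that $\Sigma_{S,S}h_S=r(\hb)_S-\lambda z_S$. So
\[
\|h_S\|_\infty<\|\Sigma_{S,S}^{-1}\|_\infty(\lambda/2+\lambda)=\kappa_0\lambda.
\]
In particular, $\hb_j$ has the sign of $\beta^*_j$ whenever $|\beta_j^*|\ge\kappa_0\lambda$.

\subsection*{Step 4: Probability of the event}

Put $t=s^{-2/m}\varepsilon$, so that $t\le\varepsilon\le\min(1,\varepsilon_0)$. Suppose that the $p^2$ entries of $D$ are less than $t$ in absolute value, and that the $4p$ coordinates of the four summands of $\xi$ in \eqref{eq:xi} are less than $\varepsilon$ in absolute value. Then \eqref{eq:event} holds, because
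\[
4\varepsilon+3t\|\beta^*\|_1=\gamma\varepsilon\varepsilon_3/2\le\gamma\lambda/2,\qquad st\le C_{\min}.
\]
Each of these $p^2+4p\le5p^2$ requirements fails with probability at most $C\exp(-cns^{-2}\varepsilon^m/\zeta)$. For $D$ and the last three summands, this follows from Assumption~\ref{as:fidelity}, as $t^\nu\ge t^m=s^{-2}\varepsilon^m$ and $\varepsilon^\nu\ge\varepsilon^m$. For the first summand, $X_j^Tw/n$ has variance proxy $\sigma^2\Sigma_{jj}/n\le\zeta/n$, so the Chernoff bound gives $2\exp(-n\varepsilon^2/(2\zeta))$, and $\varepsilon^2\ge s^{-2}\varepsilon^m$. Summing gives failure probability at most $\delta$ for one replicate and $B\delta$ for all of them. $\blacksquare$

\section{Additional Examples}\label{app:examples}

These examples play no part in the proof. They show why the conventions of Section~\ref{sec:theory} are needed, whichever universal constants are used in \eqref{eq:delta1}. In each of them Assumption~\ref{as:fidelity} holds with $C=2$, $c=1/2$, and $\zeta=\varepsilon_0=1$.

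\subsection{The Number of Replicates}

Take $p=2$, $\Sigma=I$, $\beta^*=(1,0)^T$, $w=0$, $\lambda=1$, and $Z^{(b)}=X$. Let the $e^{(b)}$ be independent $N(0,I_n)$ vectors, so that $\nu=2$. Fix $\varepsilon$, and take $n$ large enough that $\delta_1<1/2$. Replicate $b$ selects the null variable exactly when $|X_2^Te^{(b)}/n|>1$. These events are independent and have the same positive probability. The probability that (a) holds for every replicate therefore tends to zero as $B\to\infty$.

\subsection{The Scale of the Columns}

Keep $p,\beta^*,\lambda,\nu,\varepsilon$, and $n$ as above, but take $\Sigma=\operatorname{diag}(1,L)$, $w\sim N(0,I_n)$, $Z=X$, and $\ty=y$. The null variable is selected exactly when $|X_2^Tw/n|>1$, where $X_2^Tw/n\sim N(0,L/n)$. The probability of this tends to one as $L\to\infty$, while $\delta_1$ does not change if $\zeta$ is held at $1$.

\subsection{The Irrepresentable Margin and the Sparsity}\label{app:margin}

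Let $X_1,\ldots,X_s,V\in\mathbb R^n$ be orthogonal, each of squared length $n$. Put $p=s+1$, $X_p=(1-\gamma)X_1+V$, $\beta^*=(K,\ldots,K,0)^T$, and $w=e=0$. With $\tau=n^{-1/\nu}$, set $Z_j=X_j-\tau V$ for $j\le s$ and $Z_p=X_p$. Assumption~\ref{as:design} holds with $\Sigma_{S,S}=I$. Assumption~\ref{as:fidelity} holds because $E^Ty=0$, $\|D\|_{\max}=\tau$, and $2\exp(-1/2)>1$.

Suppose that $\lambda\le K/2$ and $s\tau^2\le1$. A solution supported on $S$ must minimize the strictly convex restriction of the objective to $S$. All its active coordinates then equal $a=(K-\lambda)/(1+s\tau^2)$, which lies in $[K/4,K-\lambda]$. The subgradient condition at coordinate $p$ requires
\[
\lambda\ge\frac1nZ_p^T(\ty-Z\hb)=(1-\gamma)(K-a)+s\tau a\ge(1-\gamma)\lambda+s\tau K/4.
\]
So every solution selects the null variable if $\|D\|_{\max}\|\beta^*\|_1=s\tau K>4\gamma\lambda$. Since $\xi=0$ here, the tolerance for $D$ in the first inequality of \eqref{eq:event} is optimal up to a constant factor. We draw two consequences.

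First, take $\nu=2$, $s=\lambda=1$, and $\gamma=\tau K/5$, with $K$ fixed and $n\to\infty$. The first term of \eqref{eq:delta1} is $8C\exp(-cK^2/25)$, which is below $1/2$ for large $K$. The second tends to zero for any fixed $\varepsilon$. Yet (a) fails with certainty. Hence the $\varepsilon_i$ cannot be functions of $\Sigma_{S,S},\beta_S^*,\sigma^2,\nu,\zeta$, and $\varepsilon_0$ alone.

Second, take $\nu>2$, $\gamma=K=1$, $s=\lfloor n^{1/(2\nu)}\rfloor$, and $\lambda=s\tau/5$. Again (a) fails with certainty for large $n$, although $1\gg\lambda\gg(s^2\log p/n)^{1/\nu}$. If the $\varepsilon_i$ could be chosen independently of $s$, taking $\varepsilon$ proportional to $\lambda$ would give $\delta_1\to0$, a contradiction. For the same reason, the rate $(s^2\log p/n)^{1/\nu}$ in Corollary~1 of \citet{wang2025} does not extend to growing $s$ when $\nu>2$, and the factor $s$ in Corollary~\ref{cor:rate} cannot be replaced by a smaller power of $s$.

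\end{document}
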